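# Integrality gaps of the linear ordering formulation for the metric Traveling Deliveryman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Traveling Deliveryman Problem asks for a Hamiltonian path from a depot that minimizes the sum of the arrival times at $n$ customers. Méndez-Díaz, Zabala and Lucena formulated it with linear ordering variables and one flow per customer. Friggstad, Salavatipour and Svitkina reinforced that model and proved an $O(\log n)$ bound on its integrality gap when the costs, possibly asymmetric, satisfy the triangle inequality. We show that, under the same assumption, the worst-case gap of their relaxation is $\Theta(\log\log\log n)$. The lower bound survives the addition of all the valid inequalities proposed with the original formulation. We also give a polynomially separable family of cuts, in the original variables, that makes the gap constant on metric instances. With neither reinforcement, the gap is $\Omega(n)$, even for symmetric metrics.

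*Keywords:* Traveling deliveryman problem; Linear Programming; Integrality gap

## 1. Introduction

A vehicle leaves a depot and must visit a set of customers, each of whom waits until it arrives. The Traveling Deliveryman Problem (TDP), also called the Minimum Latency Problem, is to order the visits so that the total waiting time is least.

Formally, let $N=\{1,\dots,n\}$ be the customers, let $0$ be the depot and put $V=N\cup\{0\}$. Travel times are denoted $c_{ij}$ or $c(i,j)$. All instances in this paper are *metric*: $c\ge0$, $c_{ii}=0$ and $c_{ik}\le c_{ij}+c_{jk}$. Symmetry is not assumed. A *TDP path* is a Hamiltonian path starting at $0$, and its cost is the sum of its arrival times. The *gap* of a Linear Programming (LP) relaxation is the supremum of the ratio between the optimal cost and the LP bound, over metric instances with at most $n$ customers.

Méndez-Díaz, Zabala and Lucena [13] combined the variables of the Linear Ordering Problem with one flow per customer, and derived several families of valid inequalities. With these cuts, their LP bounds were on average within 2% of the optimum on random instances with up to 40 customers. Later exact methods are surveyed in [16]. Friggstad, Salavatipour and Svitkina [6] used the same kinds of variables, together with connectivity cuts and constraints on ordered triples, and proved a gap of $O(\log n)$. We know of no better published upper bound for their relaxation, and of no unbounded lower bound.

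Other guarantees rely on time-indexed models. For symmetric metrics, such models have constant gap [4,14]. For asymmetric metrics, constant-factor approximations were obtained by Friggstad and Swamy [7], in quasi-polynomial time, and by Blauth and Mousavi [2], in polynomial time. Both algorithms restrict a time-indexed LP by guessing information about an optimal path, and neither bounds the gap of the linear ordering model.

In this paper, the gap of the relaxation in [6] is shown to be $\Theta(\log\log\log n)$. It is therefore unbounded, but far smaller than the previous estimate. We also identify a family of cuts that makes it constant. Finally, we show that the inequalities of [13] leave a polynomial gap, with or without connectivity cuts.

As in [2,3,6,7], we build a path in rounds of doubling length. The difficulty is a customer whose fractional position is spread over many rounds. To serve it, the vehicle must at some point return to an earlier part of its route, and returns may be expensive. We express the choice of returns as a geometric covering problem that can be rounded at constant loss. The gap is then governed by how well the relaxation pays for a fractional cover.

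Section 2 defines the relaxations and states the main results. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 closes with some open questions.

## 2. Reinforced formulations to TDP

Variable $x_{ij}$ indicates that customer $i$ precedes customer $j$. For $k\in N$, variable $f^k_{ij}$, with $i\in V$ and $j\in N\setminus\{i\}$, indicates that arc $(i,j)$ is used between $0$ and $k$. As in [13], $f^k_{kj}=0$, and $f^k_{0j}$ is identified with $f^j_{0j}$. We write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $c(f)=\sum c_{ij}f_{ij}$.

Every relaxation below minimizes $\sum_k\ell_k$ subject to $\ell_k\ge c(f^k)$ and $0\le x,f\le1$. The constraints of [13] are, for distinct customers $i,j,k$,

$$x_{ij}+x_{ji}=1, \tag{1}$$
$$x_{ij}+x_{jk}+x_{ki}\le2, \tag{2}$$
$$f^k(\delta^-(j))=f^k(\delta^+(j))=x_{jk}, \tag{3}$$
$$f^k(\delta^+(0))=1, \tag{4}$$
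$$\sum_{r\ne j}x_{jr}-\sum_{r\ne i,j}x_{ir}\le f^j_{ij}-nx_{ij}+n-1, \tag{5}$$
$$f^i_{ki}+x_{ij}-f^j_{ki}\le1. \tag{6}$$

Section 4 of [13] adds the inequalities

$$f^k_{ij}\le f^j_{ij} \tag{7}$$

and several other families. Each of the others has one of the following forms:

- a sum of at most three flow variables is at most $x_{ij}$ plus nonnegative terms;
- a sum of six flow variables is at most $x_{ij}+x_{jk}$;
- inequality (2), with at most three flow variables added on the left;
- an $r$-Fence inequality of the linear ordering polytope [9], which bounds a sum of $r^2$ ordering variables by $r^2-r+1$, with flow variables of total coefficient $r(r-1)$ added on the left.

We call $MR$ the LP relaxation containing all these constraints, and consider three reinforcements of it.

Relaxation $MR_C$ adds to $MR$ the *connectivity cuts*

$$f^k(\delta^-(S))\ge x_{jk}\qquad j\in S\subseteq N,\ j\ne k. \tag{8}$$

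Relaxation $MR_D$ adds to $MR_C$ variables $x_{ijk}\ge0$, indicating that $i,j,k$ appear in this order, and the *distance constraints*

$$x_{ij}=x_{kij}+x_{ikj}+x_{ijk}, \tag{9}$$
$$\ell_k\ge(c_{0i}+c_{ij}+c_{jk})\,x_{ijk}. \tag{10}$$

In (10) we also allow $i=0$, with $x_{0jk}=x_{jk}$. Thus $MR_D$ is the relaxation of [6], written for a free last vertex and retaining the inequalities of [13]. The version with a prescribed last vertex, used in [6], is treated in Section 4.4.

Relaxation $MR_B$ adds to $MR$ the *betweenness cuts*

$$f^k(\delta^-(S))\ge x_{ij}+x_{jk}-1\qquad j\in S\subseteq V\setminus\{i\}, \tag{11}$$

for distinct $i\in V$ and $j,k\in N$, where $x_{0j}=1$. These are valid: if $i,j,k$ appear in this order, the path to $k$ enters $S$ between $i$ and $j$. They include (8), by taking $i=0$, and are separated by minimum cut computations. Related cuts, on ordinary arc variables, are used for the precedence constrained Traveling Salesman Problem [8].

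**Theorem 1.** *On metric instances, the gap of $MR_D$ is $\Theta(\log\log\log n)$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a metric instance and a feasible point of $MR_B$ with $\ell>0$, one can compute in polynomial time a distribution on TDP paths under which every customer $k$ has expected arrival time at most $C\ell_k$. In particular, the gap of $MR_B$ is at most $C$, even if customers have nonnegative weights.*

Theorem 2 uses only (1), (3), (4) and (11). By the max-flow min-cut theorem, these constraints have an extended formulation with $O(n^5)$ variables and constraints, which does not depend on the costs. Table 1 collects the bounds proved in this paper.

**Table 1.** Worst-case gaps of the LP relaxations

| Relaxation | Symmetric metrics | General metrics |
|---|---|---|
| $MR$ | $\Omega(n)$ | $\Omega(n)$ |
| $MR_C$ | $O(1)$ | $\Omega(n^{1/7})$ |
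| $MR_D$ | $O(1)$ | $\Theta(\log\log\log n)$ |
| $MR_B$ | $O(1)$ | $O(1)$ |

## 3. Linear Programming relaxation bounds

### 3.1. Preliminary results

Two published results are needed. A *unit flow* from $a$ to $b$ is a nonnegative arc vector with net outflow $1$ at $a$, $-1$ at $b$ and $0$ elsewhere.

**Fact A** (Friggstad and Swamy [7]). *There is an absolute constant $\gamma$ such that the following holds in every directed metric. Let $z$ be a unit flow from $a$ to $b$, and let $U\subseteq V$. If $z(\delta^-(S))\ge3/5$ for every $S\subseteq V\setminus\{a,b\}$ meeting $U$, then a path from $a$ to $b$ through $U$, of length at most $\gamma c(z)$, can be found in polynomial time.*

For $U=V$, this is Theorem 1.3 in the arXiv version of [7], with $\rho=3/5$; it builds on [11,17]. The general case follows as in Lemma 2.3 there: add one unit on arc $(b,a)$, and split off the vertices outside $U\cup\{a,b\}$ while preserving connectivities [5,10].

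**Fact B** (Asinowski et al. [1], Corollary 4.1). *For every $r$, a finite set of points in the plane, with distinct coordinates, can be colored with $r$ colors, in polynomial time, so that every set $[a,b]\times(-\infty,d]$ containing at least $3r-2$ of the points contains all colors.*

Throughout this section, $(x,f,\ell)$ is a feasible point of $MR_C$ with $\ell>0$. By (3) and (4), $f^k$ is a unit flow from $0$ to $k$.

For $i\in V$ and $r\ge0$, let $S_i(r)=\{j\in V:c_{ij}>r\}$. An arc $(a,b)$ enters this set exactly when $c_{ia}\le r<c_{ib}$, an interval of length at most $c_{ab}$. Hence

$$\int_0^\infty f^k(\delta^-(S_i(r)))\,dr\le\ell_k. \tag{12}$$

It follows that, for distinct customers $j,k$,

$$c_{0k}\le\ell_k,\qquad c_{0j}x_{jk}\le\ell_k,\qquad c_{jk}x_{jk}\le\ell_k. \tag{13}$$

For the first two bounds, take $i=0$ and use the flow value and (8). For the third, take $i=j$ and $r<c_{jk}$. The complement of $S_j(r)$ contains $j$ but not $k$. If it contains $0$, at least one unit leaves it. Otherwise its outflow equals its inflow, which is at least $x_{jk}$.

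### 3.2. Rounds and anchors

For every integer $t$, put
$$T_t=2^{t-1}\min_k\ell_k,\qquad N_t=\{k\in N:\ell_k\le T_t\}.$$
Let $h$ be the first index with $N_h=N$, and let $\tau(u)$ be the first index $t$ with $u\in N_t$. Then

$$\sum_{t=1}^{\tau(u)}T_t\le4\ell_u. \tag{14}$$

For $1\le t\le h$, form a tournament on $N_t$ whose arcs $(j,k)$ all have $x_{jk}\ge1/2$. Let the *anchor* $e_t$ be a vertex of maximum indegree. Every other vertex reaches $e_t$ in at most two steps [12], since otherwise its indegree would be larger. Put $e_0=0$. By (13),

$$c(j,e_t)\le4T_t\qquad j\in N_t\cup\{0\}. \tag{15}$$

In particular, this applies to all earlier anchors.

Define $g_u(t)=x_{ue_t}$, with $g_u(0)=0$ and with $g_u(t)=1$ if $u=e_t$. Set
$$U_t=\{u\in N:g_u(t)\ge3/5\},\qquad B_t=\{u\in N_t:g_u(t)\le4/5\}.$$

**Proposition 1.** *For $1\le t\le h$, one can find a path $P_t$ from $0$ to $e_t$ through $U_t$, of length at most $\gamma T_t$, and a closed walk $C_t$ from $e_t$ through $B_t$, of length at most $(15\gamma+5)T_t$.*

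**Proof.** Path $P_t$ results from Fact A applied to $f^{e_t}$.

For $C_t$, assume $B_t\ne\emptyset$. Every $u\in B_t$ has $x_{e_tu}\ge1/5$, so $c(e_t,u)\le5T_t$ by (13). With the convention $x_{uu}=1/2$, the matrix $(x_{uv}-1/2)_{u,v\in B_t}$ is skew-symmetric. The minimax theorem therefore gives a probability vector $\mu$ on $B_t$ with $\sum_v\mu_vx_{uv}\ge1/2$ for all $u\in B_t$. Writing $\chi$ for incidence vectors of arcs, let
$$z=\chi^{(e_t,0)}+2\sum_{v\in B_t}\mu_v\big(f^v+\chi^{(v,e_t)}\big).$$
This is a unit flow from $0$ to $e_t$. By (8), it sends at least one unit into each subset of $N$ meeting $B_t$.

Let $c'$ be the shortest path metric obtained by adding an arc $(e_t,0)$ of cost $5T_t$, that is,
$$c'(a,b)=\min\{c(a,b),\ c(a,e_t)+5T_t+c(0,b)\}.$$
By (15), $c'(z)\le15T_t$. Fact A gives a path from $0$ to $e_t$ with vertex set $B_t\cup\{0,e_t\}$ and $c'$-length at most $15\gamma T_t$. For $b\in B_t\cup\{e_t\}$ we have $c(e_t,b)\le5T_t$, and hence $c'(a,b)=c(a,b)$. The path thus has the same length under $c$. Replacing its first vertex by $e_t$ adds at most $5T_t$. □

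This already settles symmetric metrics. Since $N_t\subseteq U_t\cup B_t$, it suffices, for $t=1,\dots,h$, to follow $P_t$ and $C_t$ and go back to the depot at cost at most $T_t$. By (14), $MR_C$ has constant gap in that case. Without symmetry, the return to the depot is the obstacle.

### 3.3. Returns to earlier anchors

Assume from now on that the point is feasible for $MR_D$ or for $MR_B$. Then

$$c(e_s,u)\,\big(g_u(t)-g_u(s)\big)\le T_t\qquad 0\le s<t,\ u\in N\setminus\{e_s,e_t\}. \tag{16}$$

This is trivial if $e_s=e_t$, and follows from (13) if $s=0$. Otherwise put $(i,j,k)=(e_s,u,e_t)$, so that $g_u(t)-g_u(s)=x_{ij}+x_{jk}-1$. For $MR_B$, apply (11) and (12). For $MR_D$, apply (10), noting that (1) and (9) give
$$x_{ij}+x_{jk}-1=x_{ij}-x_{kj}=x_{ijk}-x_{kji}\le x_{ijk}.$$

Write $\Delta_u(t)=g_u(t)-g_u(t-1)$. Customers are divided into three types.

- Customer $u$ is *settled* if $u=e_{\tau(u)}$ or $u\in B_{\tau(u)}$. Any other customer has $g_u(\tau(u))>4/5$ and differs from $e_0,\dots,e_{\tau(u)}$.
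- An unsettled customer $u$ is *fast* if some $t\le\tau(u)$ has $g_u(t)\ge3/5$ and $\Delta_u(t)\ge1/10$. For that $t$, we have $u\in U_t$ and, by (16), $c(e_{t-1},u)\le10T_t$.
- The remaining customers are *slow*.

**Proposition 2.** *Each slow customer $u$ has an interval of rounds $I_u\subseteq\{1,\dots,\tau(u)\}$ and an index $j_u<\min I_u$ such that $\sum_{t\in I_u}\Delta_u(t)>1/10$ and, for all $t\in I_u$,*
$$u\in U_t,\qquad\Delta_u(t)<1/10,\qquad c(e_{j_u},u)\le10T_t,\qquad c(u,e_{j_u})\le T_t.$$

**Proof.** Let $s<\tau(u)$ be the last index with $g_u(s)<7/10$, and put $I_u=\{s+1,\dots,\tau(u)\}$. The sum telescopes to more than $4/5-7/10$. On $I_u$ we have $g_u(t)\ge7/10$. This gives $u\in U_t$ and, as $u$ is not fast, $\Delta_u(t)<1/10$.

Let $j_u\le s$ be the last index with $g_u(j_u)<3/5$. Inequality (16) gives $c(e_{j_u},u)\le10T_t$. Since $g_u(j_u+1)\ge3/5$ and $u$ is not fast, $g_u(j_u)>1/2$. Thus $j_u\ge1$, and (13) gives $c(u,e_{j_u})\le2T_{j_u}\le T_t$. □

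For $0\le j<t$, let $d_t(j)=c(e_{t-1},e_j)$ be the cost of returning to anchor $j$ at the start of round $t$. A *return scheme of cost $K$* consists of nonnegative random variables $R_1,\dots,R_h$, with $\mathbb E[R_t]\le KT_t$, such that

$$\sum_{t\in I_u}\Pr[R_t\ge d_t(j_u)]\ge\frac1{20}\qquad\text{for every slow }u. \tag{17}$$

The next proof rounds such a scheme by choosing a random color class, an idea close to the use of quasi-uniform nets in geometric covering [18].

**Proposition 3.** *A return scheme of cost $K$ yields a list of $h^2$ TDP paths over which every customer $u$ has average arrival time at most $4(80K+16\gamma+17)\ell_u$.*

**Proof.** Let $z_{tj}$ be the probability that $j$ is the smallest index with $d_t(j)\le R_t$. Such an index exists because $d_t(t-1)=0$. We have
$$\sum_jz_{tj}d_t(j)\le KT_t,\qquad\sum_{t\in I_u}\sum_{j\le j_u}z_{tj}\ge\frac1{20}\quad\text{for slow }u.$$

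Place $\lfloor80h^2z_{tj}\rfloor$ points at $(t,j)$, slightly perturbed so that all coordinates are distinct. There are at most $h^2$ pairs $(t,j)$. For each slow $u$, the pairs with $t\in I_u$ and $j\le j_u$ thus carry at least $4h^2-h^2=3h^2$ points.

Apply Fact B with $h^2$ colors and choose a color uniformly at random. Let $j(t)$ be the smallest $j$ such that $(t,j)$ carries that color, or $t-1$ if there is none. Every slow $u$ has a round $t\in I_u$ with $j(t)\le j_u$. A pair $(t,j)$ carries the chosen color with probability at most $80z_{tj}$, so $\mathbb E[d_t(j(t))]\le80KT_t$.

Round $t$ starts at $e_{t-1}$ and consists of the following moves.

1. Go to $e_{j(t)}$.
2. Go to the first vertex $v$ of $P_t$ with $c(e_{j(t)},v)\le12T_t$. By (15), such a vertex exists.
3. Follow $P_t$ from $v$ to $e_t$, and then follow $C_t$.

The expected length of the round is at most $(80K+16\gamma+17)T_t$. It visits $e_t$, all of $B_t$, and every $u\in U_t$ with $c(e_{j(t)},u)\le12T_t$.

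We claim that each customer $u$ is visited by the end of round $\tau(u)$. This is clear if $u$ is settled. Otherwise there are $t\le\tau(u)$ and $j$, with $j(t)\le j<t$, such that $u\in U_t$ and $c(e_j,u)\le10T_t$. Indeed, take $j=t-1$ if $u$ is fast and $j=j_u$ if it is slow. By (15),
$$c(e_{j(t)},u)\le4T_j+10T_t\le12T_t,$$
which proves the claim. Shortcutting the walk to first visits delays no customer, and (14) completes the proof. □

### 3.4. Construction of return schemes

**Proposition 4.** *A feasible point of $MR_B$ has a return scheme of cost $2$.*

**Proof.** Let $\theta$ be uniform in $(0,1]$. Taking the maximum of the empty set to be $0$, put
$$R_t=T_t+\max\{c(e_{t-1},u):u\text{ slow},\ t\in I_u,\ \Delta_u(t)\ge\theta\}.$$
For slow $u$ and $t\in I_u$, Proposition 2 gives $d_t(j_u)\le c(e_{t-1},u)+T_t$. Hence $\Pr[R_t\ge d_t(j_u)]\ge\Delta_u(t)$, and (17) follows.

For $r\ge0$, the probability that $R_t-T_t>r$ is either zero or equal to some $\Delta_u(t)>0$, with $u\in S_{e_{t-1}}(r)$ slow and $t\in I_u$. In the latter case $e_{t-1},u,e_t$ are distinct, and (11) bounds this probability by $f^{e_t}(\delta^-(S_{e_{t-1}}(r)))$. Integrating with (12) gives $\mathbb E[R_t]\le2T_t$. □

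Theorem 2 follows from Propositions 3 and 4, since $h$ is polynomial in the encoding length and the values $z_{tj}$ are explicit. For statements about gaps, the assumption $\ell>0$ is removed by adding $\varepsilon$ to each $\ell_k$ and letting $\varepsilon\to0$.

In $MR_D$, each possible return is paid for separately, and there is no bound on their combined cost. We compensate by favoring one group of anchors in each round. The counting resembles that of heavy path decompositions [15].

**Proposition 5.** *A feasible point of $MR_D$ has a return scheme of cost $4+2\ln(40L)$, where $L=\lceil\log_2(83h)\rceil\,\lceil\log_2(h+1)\rceil$.*

**Proof.** Let $u$ be slow and $t\in I_u$. If $\Delta_u(t)>0$, then (16) and Proposition 2 give $d_t(j_u)\le T_t/\Delta_u(t)+T_t$. As $\Delta_u(t)<1/10$, in all cases

$$\Delta_u(t)\le\frac{2T_t}{d_t(j_u)+4T_t}. \tag{18}$$

On $\{0,\dots,h\}$, consider the pseudometric $\rho(i,j)=\max\{c(e_i,e_j),c(e_j,e_i)\}$. Let $b(j,t)$ be the size of the $\rho$-ball with center $j$ and radius $T_t$. Put
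$$J_t=\{j<t:d_t(j)\le80hT_t\},$$
a set that contains $t-1$. Choose $j_t^*\in J_t$ maximizing $b(j,t)$. Call round $t$ *light for $j$* if $j\in J_t$ and $\rho(j,j_t^*)>2T_t$.

We first show that at most $L$ rounds are light for any $j$. For $i,i'\in J_t$, passing through $e_{t-1}$ and using (15) gives $\rho(i,i')\le82hT_t$. Suppose $t$ is light for $j$. The balls of radius $T_t$ around $j$ and $j_t^*$ are disjoint, and both lie within distance $83hT_t$ of $j$. With $\nu=\lceil\log_2(83h)\rceil$, we obtain
$$b(j,t+\nu)\ge b(j,t)+b(j_t^*,t)\ge2b(j,t).$$
The function $b(j,\cdot)$ is nondecreasing and lies between $1$ and $h+1$. So each residue class modulo $\nu$ contains at most $\log_2(h+1)$ light rounds, as required.

Now let $\theta$ be uniform in $(0,1]$, and put $D_t=d_t(j_t^*)+2T_t$. Define $R_t=\max\{R'_t,R''_t\}$, where
$$R'_t=T_t\min\{2/\theta,\,80L\},\qquad R''_t=\begin{cases}D_t&\text{if }\theta\le2T_t/D_t,\\0&\text{otherwise.}\end{cases}$$
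Then $\mathbb E[R'_t]=(2+2\ln(40L))T_t$ and $\mathbb E[R''_t]=2T_t$, which gives the stated cost.

To check (17), fix a slow $u$. Assign each $t\in I_u$ to the first case that applies, writing $d=d_t(j_u)$.

- *Case* 1: $d\le80LT_t$. By (18), $\Pr[R'_t\ge d]\ge\Delta_u(t)$.
- *Case* 2: $\rho(j_u,j_t^*)\le2T_t$. Then $d\le D_t\le d+4T_t$. By (18), $\Pr[R''_t\ge d]\ge2T_t/D_t\ge\Delta_u(t)$.
- *Case* 3: $t$ is light for $j_u$. Since Case 1 fails, $\Delta_u(t)<1/(40L)$. There are at most $L$ such rounds.
- *Case* 4: $j_u\notin J_t$. Then $\Delta_u(t)<1/(40h)$. There are at most $h$ such rounds.

Cases 3 and 4 contribute at most $1/20$ to $\sum_{t\in I_u}\Delta_u(t)$, which exceeds $1/10$. Cases 1 and 2 therefore give (17). □

For the upper bound in Theorem 1, take a feasible point of value $\zeta>0$ and replace each $\ell_k$ by $\max\{\ell_k,\zeta/n\}$. Feasibility is preserved, the value at most doubles, and now $h\le\lceil\log_2n\rceil+1$. Thus $L=O((\log\log n)^2)$. By Propositions 3 and 5, one of the paths obtained costs $O(\zeta\log\log\log n)$.

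## 4. Worst-case instances

### 4.1. Inequalities of $MR$

Most inequalities of $MR$ hold automatically when the flow variables are small.

**Proposition 6.** *Let $0<\eta\le1$ and $(n-2)\eta\ge2$. Suppose that $x_{ij}=(1-\eta)x'_{ij}+\eta/2$, where $x'$ is a convex combination of linear orderings, and that all flow variables lie in $[0,\eta/6]$. If (3), (4) and (7) hold, then $(x,f)$ satisfies all constraints of $MR$.*

**Proof.** Equation (1) is clear. We have $\eta/2\le x_{ij}\le1-\eta/2$, and (2) has slack at least $\eta/2$. This gives (6) and the first three forms listed after (7). An $r$-Fence inequality has slack at least $\eta(r^2/2-r+1)\ge\eta r^2/4$, which exceeds $r(r-1)\eta/6$.

The slack in (2) also gives $x_{jr}-x_{ir}\le x_{ji}-\eta/2$ for $r\ne i,j$. The left side of (5) is thus at most
$$(n-1)x_{ji}-(n-2)\eta/2\le nx_{ji}-1=n-1-nx_{ij}.\qquad\square$$

**Proposition 7.** *If $6$ divides $n$, the gap of $MR$ is at least $n/24$, even on symmetric metrics.*

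**Proof.** Partition the customers into groups of six. Distances are $0$ inside a group and $1$ otherwise, including to and from the depot. The $i$th group reached waits at least $i$, so the optimum is at least $n^2/12$.

Put $x_{ij}=1/2$. For $k$ in group $G$, the nonzero values of $f^k$ are:

- $1/n$ on each arc leaving the depot;
- $1/(6n)$ on each arc from $N\setminus G$ to $G$;
- $1/6$ on each arc from $G\setminus\{k\}$ to $k$, and $1/12$ on each arc inside $G\setminus\{k\}$;
- $(1/2-1/n)/5$ on each arc inside any other group.

Every customer other than $k$ has inflow and outflow $1/2$. Moreover, $f^j_{ij}$ equals $1/6$ inside groups and $1/(6n)$ between groups, so (7) holds. Proposition 6 applies with $\eta=1$. Since $c(f^k)\le2$, the LP bound is at most $2n$. □

### 4.2. Line instances

The remaining examples lie on a line with barriers that are paid only when moving backwards. The *locations* are *stations* $a_0,\dots,a_H$ and *side locations* $u_\lambda$, for $\lambda$ in a subset of $\{1,\dots,H\}$. Their positions are $\operatorname{pos}(a_v)=v$ and $\operatorname{pos}(u_\lambda)=\lambda-1$. Given *barriers* $\beta_1,\dots,\beta_H\ge0$ and *fees* $\varphi\ge0$, with $\varphi=0$ at stations, define $d(p,p)=0$ and
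$$d(p,p')=\varphi(p')+\max\{\beta_v:\operatorname{pos}(p')<v\le\operatorname{pos}(p)\}\qquad p\ne p'.$$
The triangle inequality holds, because any walk from $p$ to $p'$ crosses each of these barriers backwards and pays the last fee. Moving forward in the *natural order* $a_0,u_1,a_1,u_2,a_2,\dots$ costs only fees.

Give each location $p$ a positive integer weight $W_p$, and let $W=\sum_pW_p$. Let $D$ be a positive integer bounding all distances, and set
$$\eta=\frac1{4(H+2)D},\qquad m=\frac{16W}{\eta}=64(H+2)DW.$$
The *line instance* has its depot at $a_0$ and $n_p=mW_p$ customers at each location $p$. Thus $n=mW$.

Let $\sigma$ be a random order of the locations that begins with $a_0$. Write $p\preceq p'$ if $p=p'$ or $p$ precedes $p'$ in $\sigma$. Consider two conditions on numbers $F_p$.

**(i)** For every outcome of $\sigma$, the walk that visits the predecessors of $p$ in natural order, and then goes to $p$, has length at most $F_p$.

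**(ii)** For all locations $p',p''$,
$$\big(d(a_0,p')+d(p',p'')+d(p'',p)\big)\Pr[p'\preceq p''\preceq p]\le F_p.$$

**Proposition 8.** *If (i) holds for all $p$, then $MR_C$ has a feasible point with $\ell_k=F_p+1$ for each customer $k$ at $p$. If (ii) also holds for all $p$, the same is true for $MR_D$.*

**Proof.** Draw a permutation $\pi$ of the customers as follows.

- With probability $1-\eta$, list the locations in the order $\sigma$.
- With probability $3\eta/4$, list the locations in uniformly random order.
- With probability $\eta/4$, take a uniformly random permutation of all customers.

In the first two alternatives, the customers of each location are consecutive and in uniformly random order. Let $x_{ij}$ and $x_{ijk}$ be the corresponding order probabilities. Then (9) holds and $x$ has the form required in Proposition 6. Let $y_{ij}$ be the probability that the TDP path $\pi$ uses arc $(i,j)$.

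For each $k$, form a path $Q_k$ from the part of $\pi$ between $0$ and $k$. Keep its first and last arcs. Sort the customers not on these arcs by location, in natural order but with the location of $k$ placed last, and keep their relative order within each location. Let $f^k$ be the expected incidence vector of $Q_k$.

Path $Q_k$ visits exactly the predecessors of $k$ before ending at $k$, so (3), (4) and (8) hold. Also $f^k_{0j}=y_{0j}$ and $f^k_{ik}=y_{ik}$. The distribution of $Q_k$ is invariant under relabelings that fix $k$ and preserve locations. We use this symmetry to check (7), that is, $f^k_{ij}\le y_{ij}$ for distinct customers $i,j,k$.

- *Case* 1: $i$ and $j$ are at different locations. Apart from the arc into $k$, path $Q_k$ has at most three arcs from the first location to the second. Hence
$$f^k_{ij}\le\frac3{(m-1)^2}\le\frac4{m^2}=\frac{\eta}{4n}\le y_{ij}.$$
- *Case* 2: $i$ and $j$ are at $p$, and $k$ is not. Since $n_p\eta\ge4$,
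$$f^k_{ij}\le\frac{x_{ik}}{n_p-1}\le\frac{1-\eta/2}{n_p-1}\le\frac{1-\eta/4}{n_p}\le y_{ij}.$$
- *Case* 3: all three are at $p$. Now $x_{ik}=1/2$, and
$$f^k_{ij}\le\frac1{2(n_p-2)}\le\frac3{4n_p}\le y_{ij}.$$

By symmetry, $y_{ij}\le1/(m-1)\le\eta/6$ for all arcs. Proposition 6 therefore gives the remaining constraints of $MR$.

Let $k$ be at $p$. With probability at least $1-\eta-1/m\ge1-2\eta$, the first alternative is used and $k$ is not first in its location. Then $Q_k$ follows the walk in (i). In all cases $Q_k$ has at most $2H+4$ arcs of positive cost. Thus
$$c(f^k)\le F_p+2\eta(2H+4)D=F_p+1.$$
Finally, if $i,j$ are at $p',p''$, then $x_{ijk}\le\Pr[p'\preceq p''\preceq p]+\eta$. As $3D\eta\le1$, condition (ii) implies (10). □

**Proposition 9.** *The gap of $MR_C$ is $\Omega(n^{1/7})$.*

**Proof.** Let $w\ge3$ be an integer. Take $H=2$, barriers $\beta_1=w^2$ and $\beta_2=w^3$, and one side location $u_1$ with fee $w$. Let $\sigma=(a_0,a_1,u_1,a_2)$, with respective weights $1,w^2,1,w$. Condition (i) holds with respective values $0,0,w^2+w,w$. The LP bound is therefore at most $m(3w^2+2w+2)\le4mw^2$.

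Consider the first visit of a TDP path to $u_1$. If it occurs before $a_1$ is reached, all customers at $a_1$ wait at least $w$. If it occurs after $a_2$ is reached, all customers at $u_1$ wait at least $w^3$. Otherwise, all customers at $a_2$ wait at least $w^2$. In each case the cost is at least $mw^3$. The ratio is at least $w/4$, and $D=w^3+w$ gives $n=O(w^7)$. □

### 4.3. Instances for $MR_D$

The next construction makes $q$ returns available at the same station, with costs proportional to $2,4,\dots,2^q$ and probabilities at most $1/2,1/4,\dots,2^{-q}$. Constraints (10) pay only for the largest of the $q$ products. A tree structure forces a TDP path to pay, on average, for all of them.

Fix $q\ge4$ and put $Z=2+4+\dots+2^q$. The *mass* of a sequence $(k_1,\dots,k_r)$ over $\{1,\dots,q\}$ is $\sum_i2^{-k_i}$. Build a tree whose root is the empty sequence. A node of mass less than $1$ has as children its $q$ extensions by one entry, and all other nodes are leaves. Leaves thus have mass in $[1,3/2)$ and depth at most $2^q$. The *class* $\kappa(v)$ of a nonroot node is its last entry.

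Descend randomly from the root, choosing the child of class $k$ with probability $2^k/Z$. Let $\omega(v)$ be the probability of reaching $v$. It is a positive integer multiple of $Z^{-2^q}$. Each step adds expected mass $q/Z$, and the final mass is less than $3/2$. So the values $\omega(v)$ sum to at most $3Z/(2q)$ over internal nodes. They sum to $1$ over leaves, whence

$$\sum_v\omega(v)\le\frac{3Z}{2q}+1. \tag{19}$$

Number the nodes $1,\dots,H$ in postorder, taking children in *decreasing* order of class. The root is $H$. Put
$$\Gamma=Z^{2^q+1},\qquad s_v=(2\Gamma)^v,\qquad M=3H^2Z^{2^q}s_{H+1}.$$
Define a line instance as follows.

- Station $a_v$, for $v\ge1$, has weight $M\omega(v)/s_v$, which is a positive integer. Station $a_0$ has weight $1$.
- Each leaf $\lambda$ has a side location $u_\lambda$, of weight $1$ and fee $\Gamma s_\lambda$.
- If $w$ is a child of $v$, then $\beta_w=2^{\kappa(w)}s_v$. At the root, $\beta_H=MZ$.

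The total weight satisfies $W\le M/\Gamma+H+1\le M$, and we take $D=2MZ$.

**Proposition 10.** *For this instance, the bound given by $MR_D$ is at most $mM(3Z/q+4)$.*

**Proof.** To obtain $\sigma$, start with $a_0,\dots,a_H$. For each leaf $\lambda$, choose a proper ancestor $z$ with probability proportional to $2^{-\kappa(w)}$, where $w$ is the child of $z$ on the way to $\lambda$. Since $\lambda$ has mass at least $1$, this probability is at most $2^{-\kappa(w)}$. Insert $u_\lambda$ between $a_{z-1}$ and $a_z$, breaking ties by index.

We verify (i) and (ii) with
$$F_{a_0}=0,\qquad F_{a_v}=2s_v\quad(v\ge1),\qquad F_{u_\lambda}=3Hs_{H+1}.$$

The case of $a_0$ is trivial. A side location always precedes $a_H$, and distances between locations other than $a_H$ are at most $s_{H+1}$. As there are at most $2H+1$ locations, both conditions hold for $u_\lambda$.

Now let $p=a_v$ with $v\ge1$. Its predecessors are earlier stations and some $u_\lambda$ with $\lambda<v$. Each of their fees is at most $s_v/2$, and their sum is at most $2\Gamma s_{v-1}=s_v$. This proves (i).

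For (ii), suppose that $p'\preceq p''\preceq a_v$ has positive probability. The three distances sum to at most $s_v+b$, where $b$ is the barrier term in $d(p',p'')$. It remains to prove

$$b\cdot\Pr[p'\preceq p''\preceq a_v]\le s_v. \tag{20}$$

If $p''$ is a station, then $b=0$. So let $p''=u_\lambda$, and consider an outcome in the event. Let $z\le v$ be the ancestor chosen for $\lambda$, and let $w$ be the child of $z$ toward $\lambda$. Then $\operatorname{pos}(p')<z$, so only barriers $\beta_r$ with $\lambda\le r<z$ contribute to $b$.

All such nodes $r$ are proper descendants of $z$. If $r$ is a child of $z$, it is $w$ or a later sibling, so $\kappa(r)\le\kappa(w)$. Otherwise $\beta_r\le2^qs_{z-1}\le s_z$. Hence
$$b\le2^{\kappa(w)}s_z.$$
If some outcome in the event has $z<v$, this gives $b\le s_v$. If none does, the event forces $z=v$ and has probability at most $2^{-\kappa(w)}$. In both cases (20) follows.

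By Proposition 8 and (19), the LP bound is at most
$$m\Big(2M\sum_v\omega(v)+3H^2s_{H+1}+W\Big)\le mM\Big(\frac{3Z}q+4\Big).\qquad\square$$

**Proposition 11.** *Every TDP path for this instance costs at least $mMZ/2$.*

**Proof.** Order the locations by first visit, and let $t_v$ be the time at which $a_v$ is first reached. The customers at the stations contribute at least

$$mM\sum_v\omega(v)\frac{t_v}{s_v}. \tag{21}$$

- *Case* 1: some $u_\lambda$ is reached before $a_\lambda$. Then $t_\lambda\ge\Gamma s_\lambda$, and (21) is at least $mM\omega(\lambda)\Gamma\ge mMZ$.
- *Case* 2: some $u_\lambda$ is reached after $a_H$. Each of its $m$ customers waits at least $\beta_H=MZ$.
- *Case* 3: every $u_\lambda$ is reached after $a_\lambda$ and before $a_H$.

In Case 3, the tree path from the root to each leaf $\lambda$ contains a node $v$ and its child $w$ such that $u_\lambda$ is reached after $a_w$ and before $a_v$. Since $\lambda\le w$,
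$$t_v\ge d(a_w,u_\lambda)\ge\beta_w=2^{\kappa(w)}s_v.$$
Mark every tree edge $(v,w)$ with $2^{\kappa(w)}\le t_v/s_v$. We have shown that the random descent always uses a marked edge. The children of $v$ have distinct classes, so the sum of $2^{\kappa(w)}$ over the marked edges $(v,w)$ is at most $2t_v/s_v$. Therefore
$$1\le\sum_{(v,w)\text{ marked}}\omega(v)\frac{2^{\kappa(w)}}Z\le\frac2Z\sum_v\omega(v)\frac{t_v}{s_v}.$$
Substituting in (21) completes the proof. □

For $q\ge4$ we have $Z/q\ge5$. Propositions 10 and 11 thus give a ratio of at least $q/8$.

As for the size, $H\le q^{2^q+1}$, $\log M=O(Hq2^q)$ and $n=O(HZM^3)$. Hence $\log\log n=O(2^q\log q)$ and $\log\log\log n=O(q)$. Taking the largest $q$ whose instance fits within the allowed number of customers proves the lower bound in Theorem 1.

### 4.4. A prescribed last vertex

In [6], the path must end at a given vertex, say $n+1$. The relaxation consists of (1), (3), (4) and (8)–(10), together with $x_{k,n+1}=1$, $f^k\le f^{n+1}$ and $\ell_k\le\ell_{n+1}$. Theorem 1 also holds in this setting.

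For the upper bound, Section 3 uses no other constraints. The last anchor is $e_h=n+1$, and the walk ends there in round $h=\tau(n+1)$. When shortcutting, keep the last visit to this vertex.

For the lower bound, add to the instance of Section 4.3 a vertex $n+1$, with incoming costs $0$ and outgoing costs $D$. Append it to $\pi$, and let $f^{n+1}$ be the expected incidence vector of the whole path. The inequalities $f^k\le f^{n+1}$ were checked in Proposition 8. Moreover,
$$c(f^{n+1})\le(2H+1)D+\eta nD/4=(2H+1+4W^2)D.$$
The value $\ell_{n+1}=mW=64(H+2)DW^2$ exceeds this cost, $3D$ and every other $\ell_k$, so it is feasible. The LP bound increases by at most $mM$, and the ratio remains at least $q/8$.

## 5. Conclusions and future work

On metric instances, the worst-case strength of the linear ordering formulation depends on how it accounts for travel between two customers on the way to a third. Connectivity from the depot suffices for symmetric costs but leaves a polynomial gap in general. The distance constraints of [6] reduce the gap to exactly the order of $\log\log\log n$, and the betweenness cuts reduce it to a constant.

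We have not optimized that constant, and the instances of Section 4.3 are far too large to be of computational interest. The instances of Proposition 7 are small, however, and they suggest testing (8) and (11) as cutting planes on clustered data. Two further questions are the exact order of the gap of $MR_C$, and how close the gap of $MR_B$ is to that of the standard relaxation for the asymmetric Hamiltonian path problem.
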